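\documentclass[11pt,letterpaper]{article}
\usepackage[margin=24.5mm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{thmtools,thm-restate}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\id}{\operatorname{id}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}

\title{Deterministic Distributed $(\Delta+1)$-Coloring\\ in Near-Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic \LOCAL algorithm that colors every $n$-node graph of maximum degree $\Delta$ with $\Delta+1$ colors in $O(\log n\cdot(\log\log n)^2)$ rounds. The algorithm also solves $(\mathit{degree}+1)$-list coloring, with no restriction on the color space. The best previous bound for both problems was $\tilde O(\log^{5/3}n)$. Combined with a known shattering algorithm, our result gives a randomized $(\Delta+1)$-coloring algorithm that succeeds with high probability in $O(\log\log n\cdot(\log\log\log n)^2)$ rounds, improving on $\tilde O(\log^{5/3}\log n)$.

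The main ingredient is a deterministic form of palette sparsification. All nodes share a fixed table that offers each of them polynomially many samples of its color list. In a preprocessing step of $O(\log n)$ rounds, the nodes discard the few samples that are correlated with the input graph. The remaining samples can then be used in any combination, for any set of uncolored nodes, and however the palettes have shrunk. Local rounding therefore only has to be run on graphs of degree $O(\log n)$. The algorithm uses large messages and finds the table by exhaustive search, as the \LOCAL model permits. Nodes need to know an upper bound $n$ on the size of the graph.
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

In the \LOCAL model~\cite{Linial92}, an $n$-node graph $G=(V,E)$ is both the input and the communication network. Nodes have distinct $O(\log n)$-bit identifiers and know $n$, or a polynomial upper bound on it. In each synchronous round, a node may perform any computation and send a message of any length to each neighbor. The \emph{$(\Delta+1)$-coloring} problem asks for a proper vertex coloring with $\Delta+1$ colors, where $\Delta$ is the maximum degree. In the more general \emph{$(\mathit{degree}+1)$-list coloring} problem, every node $v$ must take its color from a given list $L_v$ of at least $\deg(v)+1$ colors.

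Randomized algorithms have solved these problems in $O(\log n)$ rounds since the 1980s~\cite{Luby86,Linial92}. Deterministic algorithms have approached this bound only slowly. For more than two decades, the record was $2^{O(\sqrt{\log n})}$~\cite{PS96}. Rozho\v{n} and Ghaffari~\cite{RG20} obtained the first polylogarithmic bound through network decomposition. Ghaffari and Kuhn~\cite{GK21} then reached $O(\log^2\Delta\cdot\log n)$ by rounding fractional colorings, and Faour et al.~\cite{FGGKR23} extended their method to maximal independent sets (MIS) and other problems. By combining rounding with low-diameter clusterings, Ghaffari and Grunau obtained $\tilde O(\log^2 n)$~\cite{GG23} and finally $\tilde O(\log^{5/3}n)$~\cite{GG24}.\footnote{We write $\tilde O(x)$ for $x\cdot\poly\log x$. Logarithms are binary, and $[k]=\{1,\dots,k\}$.} The last bound is for MIS, and it is also the best previous one for coloring. A near-logarithmic bound has very recently been announced for maximal matching~\cite{Matching27}, a problem to which vertex coloring is not known to reduce.

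The deterministic complexity also controls the randomized one. Chang, Li, and Pettie~\cite{CLP20} reduce randomized $(\Delta+1)$-coloring to deterministic $(\mathit{degree}+1)$-list coloring on graphs with $\poly\log n$ nodes, which gives $\tilde O(\log^{5/3}\log n)$ rounds. Conversely, the randomized complexity of a coloring problem is at least its deterministic complexity on graphs with about $\sqrt{\log n}$ nodes~\cite{CKP19}. The best lower bounds are due to Balliu et al.~\cite{BBD+26}. They are $\Omega(\sqrt{\log n/\log\log n})$ for deterministic algorithms and $\Omega(\sqrt{\log\log n/\log\log\log n})$ for randomized ones.

A second line of work studies bounds of the form $f(\Delta)+O(\log^* n)$. For general graphs, the best of these is $O(\sqrt\Delta+\log^* n)$~\cite{FK26}. Our starting point is the paper of Fuchs and Kuhn~\cite{FK25}, who show that $f$ can be quasipolylogarithmic in graphs of bounded neighborhood independence. They also point out a link between the two lines of work: a deterministic $o(\log n/\log\log n)$-round algorithm for general graphs would give one with $\Delta^{o(1)}\cdot\log^* n$ rounds. Thus $\log n/\log\log n$ is a barrier that cannot be passed without a drastic improvement in the dependence on $\Delta$. We come within a factor $O((\log\log n)^3)$ of this barrier, with no assumption on the graph.

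\begin{restatable}{theorem}{restateMain}\label{thm:main}
There is a deterministic \LOCAL algorithm that solves $(\mathit{degree}+1)$-list coloring, and in particular $(\Delta+1)$-coloring, in
\[
  O\big(\log n\cdot(\log\log n)^2\big)
\]
rounds on every graph with at most $n$ nodes. The nodes must know $n$. The bound depends neither on $\Delta$ nor on the size of the color space.
\end{restatable}

Up to constant factors, the bound equals that of Ghaffari and Kuhn~\cite{GK21} for graphs of degree $\log n$. The reduction of~\cite{CLP20} carries the improvement over to randomized algorithms.

\begin{restatable}{corollary}{restateRandomized}\label{cor:randomized}
There is a randomized \LOCAL algorithm that, with high probability, solves $(\Delta+1)$-coloring on $n$-node graphs in $O\big(\log\log n\cdot(\log\log\log n)^2\big)$ rounds. The same holds if every node has its own list of $\Delta+1$ colors.
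\end{restatable}

Our approach is closest to that of Ghaffari and Grunau~\cite{GG23}. They also make the fractional solution sparse before rounding it, and they do so by solving subproblems inside low-diameter clusters. This requires communication across the clusters whenever a new fractional solution is rounded. Our algorithm communicates over long distances only once, at the start, and it computes no clustering.

Several of our ingredients have a history. Restricting each node to $O(\log n)$ random colors is the idea of \emph{palette sparsification}, introduced by Assadi, Chen, and Khanna~\cite{ACK19}; see~\cite{FGHKN24} for a randomized distributed version. Fixed set systems obtained by the probabilistic method have been used in deterministic coloring since Linial~\cite{Linial92}; see also~\cite{FHK16,MT20,FK26}. Part~(a) of our Lemma~\ref{lem:table} is a version of the representative sets of Halld\'orsson and Nolin~\cite{HN21}. A union bound over all $n$-node inputs appears in~\cite{CKP19}. Our analysis bounds disjoint occurrences of events in the manner of Erd\H{o}s and Tetali~\cite{ET90}, and it uses the ball-growing argument of Awerbuch~\cite{Awerbuch85}. The new step is to let the nodes \emph{reject} table entries after looking at the input, in such a way that every later choice among the remaining entries is safe.

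\subsection{Organization of the paper}
Section~\ref{sec:overview} explains the ideas and states our main technical result, Theorem~\ref{thm:sparsify}. Section~\ref{sec:table} constructs the table of samples, and Section~\ref{sec:sparsify} uses it to prove Theorem~\ref{thm:sparsify}. Section~\ref{sec:coloring} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:randomized}. The only distributed algorithm that Theorem~\ref{thm:main} takes from the literature is the one in Lemma~\ref{lem:rounding}.

\section{Technical Overview}\label{sec:overview}

We assume throughout that $n\geq 8$ and that identifiers belong to $[2^n]$. This covers $O(\log n)$-bit identifiers, after raising $n$ to a constant if necessary, and the larger range will be useful for Corollary~\ref{cor:randomized}. Colors are integers. Each node initially keeps only $\deg(v)+1$ colors of its list, so that $|L_v|\leq n$. The \emph{position} of a color in $L_v$ is its rank in increasing order. For $U\subseteq V$, we write $\deg_U(v)$ for the number of neighbors of $v$ in $U$. We set
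\[
  \ell:=\lceil\log n\rceil\qquad\text{and}\qquad D:=64\,\ell .
\]
No constants in this paper are optimized.

\subsection{Conflict Graphs and Local Rounding}\label{sec:conflict}

Given a proper partial coloring, the \emph{palette} $P_v$ of an uncolored node $v$ is the set of colors in $L_v$ that no neighbor uses. A colored neighbor removes at most one color, so $|P_v|$ always exceeds the number of uncolored neighbors of $v$. We extend partial colorings through the following standard graph~\cite{Luby86,Linial92}.

\begin{definition}[Conflict graph]
Let $U\subseteq V$, and let $Q_v\subseteq L_v$ for each $v\in U$. The \emph{conflict graph} of the sets $Q_v$ has one vertex $(v,c)$, called a \emph{candidate}, for every $v\in U$ and $c\in Q_v$. Two distinct candidates $(u,c)$ and $(v,c')$ are adjacent if $u=v$, or if $\{u,v\}\in E$ and $c=c'$.
\end{definition}

Suppose that the nodes of $U$ are uncolored and that $Q_v\subseteq P_v$. Then an independent set $I$ of the conflict graph extends the partial coloring properly to $|I|$ further nodes. Each node can simulate its own candidates, so a round on the conflict graph costs one round on $G$. Labeling $(v,c)$ with $\id(v)$ and the position of $c$ in $L_v$ gives a proper coloring of the conflict graph with $n2^n$ labels.

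We find independent sets with the following result of Faour, Ghaffari, Grunau, Kuhn, and Rozho\v{n}. It is bound~(3) in Theorem~1.3 of the arXiv version of their paper, with unit weights and $\varepsilon=1/4$.

\begin{lemma}[\cite{FGGKR23}]\label{lem:rounding}
Let $H$ be a graph of maximum degree at most $d$, where $d\geq 2$, that is given with a proper $\xi$-coloring. An independent set of $H$ of size at least
\[
  \frac14\sum_{x\in V(H)}\frac{1}{1+\deg_H(x)}
\]
can be computed deterministically in $O(\log^2 d+\log^*\xi)$ rounds.
\end{lemma}

Applied to palettes of size $\deg_U(v)+1$, the lemma colors a constant fraction of the uncolored nodes in $O(\log^2\Delta+\log^*n)$ rounds. After $O(\log n)$ repetitions, all nodes are colored. We keep this outer loop and reduce the degree of the graph to which the lemma is applied.

\subsection{Palette Sparsification}\label{sec:overview:sparsify}

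With randomness, this is easy. Let each node keep every color of its palette with probability about $D/|P_v|$. For a fixed color of $v$, the expected number of neighbors that keep this color and have a palette at least as large as $P_v$ is $O(D)$. So the conflict graph has about $D|U|$ candidates and average degree $O(D)$. Our main technical result achieves the same deterministically.

\begin{restatable}{theorem}{restateSparsify}\label{thm:sparsify}
Let $G$ be a graph with at most $n$ nodes and with lists $L_v$ of size at most $n$. There is a deterministic $O(\log n)$-round preprocessing algorithm after which the following holds. For every $U\subseteq V$ and all sets $P_v\subseteq L_v$ with
\[
  |P_v|>\max\{\deg_U(v),D\}\qquad\text{for all }v\in U,
\]
the nodes of $U$, each knowing its own set $P_v$, can deterministically compute in $O(1)$ rounds subsets of the sets $P_v$ whose conflict graph has at least $D|U|/8$ candidates and maximum degree at most $776D$.
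\end{restatable}

The order of the quantifiers is the point of the theorem. The preprocessing does not know $U$ or the sets $P_v$, and these may depend arbitrarily on its outcome. We can therefore pay for it once and use it in all $O(\log n)$ iterations.

\subsection{Rejecting Samples}\label{sec:overview:reject}

We replace the random choices by a table, drawn at random and then fixed. For every identifier and every sampling rate, it contains $F=\poly(n)$ samples of the list. A node needs many samples because its future palette is unknown, and any one sample may miss that palette entirely. Two kinds of correlation can now create too many conflicts.

The first arises because nodes choose their samples adaptively. Such a choice carries only $O(\log n)$ bits per node. For a fixed graph, a union bound over all node sets $S$ and all choices shows that it can cause only $O(|S|\log n)$ sampled colors to be in excess. This is a small fraction of all sampled colors when $D$ is a large multiple of $\log n$.

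The second arises because the graph may be built to fit the table, by making nodes with similar samples adjacent. The graph carries far more than $O(\log n)$ bits per node, so the same union bound fails. However, the entire input can be described by $O(n^3)$ bits. We show that, as a consequence, it can spoil only $O(n^3)$ samples: any family of bad choices that share no samples has total size $O(n^3)$. Thus all bad choices can be destroyed by rejecting the samples in a maximal such family. We take $F$ so large that every node can afford to reject that many samples, even $n$ times over. Enlarging $F$ by a polynomial factor costs only a constant factor in $D$.

\subsection{From Balls to the Whole Graph}\label{sec:overview:balls}

No node sees the whole graph. Each node therefore performs the rejection for its own ball of radius $O(\log n)$. Different balls need no coordination, since we can afford the union of all their rejections. Afterwards, no bad choice is contained in a ball. The bound on the excess is linear in $|S|$, so a ball-growing argument extends it to every node set at the loss of a factor~$2$. This argument is used only in the analysis.

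Finally, the nodes must remove the excess in constant time, without knowing which sampled colors are responsible for it. We direct every conflict towards the node with the smaller sampling rate, and show that it suffices to delete the candidates of large indegree. This treats all palette sizes at once and avoids a loop over $\log\Delta$ size classes.

\section{The Table of Samples}\label{sec:table}

In addition to $\ell$ and $D$, we use the parameters
\[
  K:=48D,\qquad \gamma:=\frac1{768},\qquad M:=3n^3,\qquad F:=2nM=6n^4 .
\]
Note that $\gamma K=D/16=4\ell$.

A \emph{table} $T$ assigns a set $T(a,j,i)\subseteq[n]$ to every identifier $a\in[2^n]$, every \emph{scale} $j\in\{0,\dots,\ell\}$, and every index $i\in[F]$. In a \emph{random table}, each element of $[n]$ belongs to $T(a,j,i)$ with probability $2^{-j}$, independently over all elements and all entries.

An \emph{instance} is a graph with at most $n$ nodes, distinct identifiers from $[2^n]$, and lists of size at most $n$. A \emph{sample} of a node $v$ is a triple $(v,j,i)$ with $j\in\{0,\dots,\ell\}$ and $i\in[F]$. Its color set is
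\[
  \Gamma(v,j,i):=\{c\in L_v:\text{the position of $c$ in $L_v$ belongs to }T(\id(v),j,i)\}.
\]
Distinct samples of an instance use distinct table entries, even if their color sets happen to be equal.

\begin{definition}[Configuration]\label{def:configuration}
A \emph{configuration} $\sigma$ on a nonempty node set $S$ consists of one sample $(v,j_v,i_v)$ for every $v\in S$, such that
\begin{equation}\label{eq:admissible}
  \deg_S(v)\leq 2D\cdot 2^{j_v}\qquad\text{for all }v\in S.
\end{equation}
We write $|\sigma|:=|S|$ and $\Gamma_v:=\Gamma(v,j_v,i_v)$. Two configurations are \emph{disjoint} if they have no sample in common. They may have nodes in common.
\end{definition}

Being a configuration does not depend on the table. The restriction of a configuration to a nonempty subset of $S$ is again a configuration. We measure excess conflicts by counting stars.

\begin{definition}[Stars and bad configurations]\label{def:star}
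Let $\sigma$ be a configuration on $S$. A \emph{potential star} is a triple $(v,c,A)$, where $v\in S$, $c\in L_v$, and $A\subseteq S$ is a set of exactly $K$ neighbors of $v$, each satisfying $j_u\geq j_v$. Its \emph{nodes} are the elements of $A\cup\{v\}$, and its \emph{leaves} are the pairs $(u,c)$ with $u\in A$. It is a \emph{star} of $\sigma$ if $c\in\Gamma_u$ for all $u\in A$.

A \emph{packing} is a set of stars no two of which share a leaf. The configuration $\sigma$ is \emph{bad} if it has a packing of at least $\gamma|S|$ stars.
\end{definition}

Whether $\sigma$ is bad is determined by $G[S]$, the identifiers and lists of the nodes in $S$, and the table entries of the samples in $\sigma$.

\begin{lemma}\label{lem:single}
Fix an instance and a configuration $\sigma$. For a random table, $\sigma$ is bad with probability at most $n^{-8|\sigma|}$.
\end{lemma}
\begin{proof}
Let $S$ be the node set of $\sigma$. For each $u\in S$ and each color $c$, the event $c\in\Gamma_u$ has probability $2^{-j_u}$ if $c\in L_u$, and probability $0$ otherwise. These events are mutually independent. Hence a potential star $(v,c,A)$ is a star with probability at most $2^{-j_vK}$. For fixed $v$ and $c$, by \eqref{eq:admissible}, the sum of these probabilities over all $A$ is at most
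\[
  \binom{\deg_S(v)}{K}2^{-j_vK}
  \leq\left(\frac{e\cdot\deg_S(v)\cdot2^{-j_v}}{K}\right)^{K}
  \leq\left(\frac{2eD}{K}\right)^{K}\leq 8^{-K}.
\]
There are at most $n^2\leq 2^K$ pairs $(v,c)$. The expected number $\mu$ of stars is therefore at most $4^{-K}$.

Let $t:=\lceil\gamma|S|\rceil$. For $t$ potential stars that share no leaves, the events that they are stars are independent. A union bound over all such $t$-tuples shows that a packing of $t$ stars exists with probability at most
\[
  \mu^t\leq 4^{-\gamma K|S|}=4^{-4\ell|S|}\leq n^{-8|S|}.\qedhere
\]
\end{proof}

For an integer $m$ with $D<m\leq n$, let $j(m)$ be the unique integer with
\begin{equation}\label{eq:scale}
  D<m\cdot2^{-j(m)}\leq 2D .
\end{equation}
We have $0\leq j(m)\leq\ell$, so $j(m)$ is a scale.

\begin{lemma}\label{lem:table}
There is a table $T$ with the following two properties.
\begin{enumerate}
\item[(a)] For every identifier $a$ and every $X\subseteq[n]$ with $|X|>D$, at least $F/2$ indices $i$ satisfy
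\[
  D/2\leq\big|T(a,j(|X|),i)\cap X\big|\leq 4D .
\]
\item[(b)] In every instance, every family $\calF$ of pairwise disjoint bad configurations satisfies $\sum_{\sigma\in\calF}|\sigma|<M$.
\end{enumerate}
Such a table can be computed from $n$ alone.
\end{lemma}
\begin{proof}
We show that a random table violates each property with probability less than $1/2$.

For (a), fix $a$ and $X$. For each $i$, the size of the intersection is binomially distributed, and its mean lies in $(D,2D]$ by \eqref{eq:scale}. By Chernoff bounds, it falls outside $[D/2,4D]$ with probability at most $e^{-D/8}+e^{-D/3}<1/4$. The $F$ indices are independent. By Hoeffding's inequality, more than $F/2$ of them fail with probability at most $e^{-F/8}$. There are at most $4^n$ pairs $(a,X)$, and $4^ne^{-F/8}<1/2$.

For (b), first fix an instance. For a configuration $\sigma$, let $p_\sigma$ be the probability that it is bad. The instance has at most $n(\ell+1)F\leq 6n^6$ samples, and hence at most $(6n^6)^s$ configurations of size $s$. By Lemma~\ref{lem:single} and $n\geq8$,
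\begin{equation}\label{eq:sum}
  \sum_\sigma 2^{|\sigma|}p_\sigma\leq\sum_{s\geq1}\left(\frac{12}{n^2}\right)^{s}<1 .
\end{equation}
Pairwise disjoint configurations depend on disjoint sets of table entries, so they are bad independently. Let $\calF$ range over the families of pairwise disjoint configurations of total size at least $M$. The probability that one of these families consists only of bad configurations is at most
\[
  \sum_{\calF}\prod_{\sigma\in\calF}p_\sigma
  \leq 2^{-M}\sum_{\calF}\prod_{\sigma\in\calF}2^{|\sigma|}p_\sigma
  \leq 2^{-M}\prod_{\sigma}\big(1+2^{|\sigma|}p_\sigma\big)
  \leq e\cdot2^{-M},
\]
where the last step uses \eqref{eq:sum}.

It remains to count instances. An instance contains at most $n^2$ distinct colors. Renaming them by an order-preserving injection into $[n^2]$ preserves their positions in all lists, so it does not change which configurations are bad. It thus suffices to consider instances with colors in $[n^2]$. Each node of such an instance is described by $n$ bits for its identifier, $n$ bits for its neighbors, and $n^2$ bits for its list. The number of these instances is at most
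\[
  \sum_{k=1}^{n}2^{k(n^2+2n)}\leq 2^{2n^3}.
\]
So (b) fails with probability at most $2^{2n^3}\cdot e\cdot2^{-3n^3}<1/2$.

Finally, there are finitely many tables, and both properties can be checked by finite enumeration. The lexicographically first table with these properties can therefore be found by exhaustive search.
\end{proof}

From now on, $T$ is this table. All nodes compute it without communication, and no randomness remains.

\section{Deterministic Palette Sparsification}\label{sec:sparsify}

This section proves Theorem~\ref{thm:sparsify}. Let $R:=2\ell+2$, and let $B(z)$ be the set of nodes at distance at most $R$ from $z$ in $G$.

\paragraph{Algorithm Description.}
The preprocessing consists of two steps.
\begin{enumerate}
\item[P1.] Every node $z$ collects $G[B(z)]$, including identifiers and lists. It computes an inclusion-maximal family $\calF_z$ of pairwise disjoint bad configurations whose node sets are contained in $B(z)$.
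\item[P2.] Node $z$ \emph{rejects} every sample that occurs in a member of $\calF_z$, and it informs the node to which the sample belongs. A sample is \emph{safe} if no node rejects it.
\end{enumerate}
This takes $2R+O(1)=O(\log n)$ rounds. Later, given $U$ and sets $P_v$ as in Theorem~\ref{thm:sparsify}, the nodes of $U$ perform the following steps.
\begin{enumerate}
\item[S1.] Node $v$ sets $j_v:=j(|P_v|)$. It takes the smallest index $i_v$ such that the sample $(v,j_v,i_v)$ is safe and the set $Q_v:=\Gamma(v,j_v,i_v)\cap P_v$ satisfies
\[
  D/2\leq|Q_v|\leq 4D .
\]
Let $W$ be the set of candidates $(v,c)$ with $v\in U$ and $c\in Q_v$.
\item[S2.] For $(v,c),(u,c)\in W$, draw an arc from $(v,c)$ to $(u,c)$ if $\{u,v\}\in E$ and $j_u\geq j_v$. (If $j_u=j_v$, there are arcs in both directions.) Let $W'$ be the set of candidates in $W$ with at most $4K$ incoming arcs.
\item[S3.] Let $W''$ be the set of candidates in $W'$ that have at most $776D$ neighbors in $W'$ in the conflict graph. Node $v$ outputs $\{c:(v,c)\in W''\}$.
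\end{enumerate}
Steps S1--S3 take $O(1)$ rounds.

\paragraph{Algorithm Analysis.}
We first check that Step S1 can be carried out. We then bound the packings of any configuration of safe samples, and use this bound to show that Steps S2 and S3 keep many candidates.

\begin{lemma}\label{lem:exists}
In Step S1, every node of $U$ finds a suitable index. If $U\neq\emptyset$, the chosen samples form a configuration on $U$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:table}(b), applied to the instance $G$, every node $z$ rejects fewer than $M$ samples. So fewer than $nM=F/2$ samples are rejected in total. Apply Lemma~\ref{lem:table}(a) to $\id(v)$ and the set $X$ of positions in $L_v$ of the colors in $P_v$. At least $F/2$ indices give a set $Q_v$ of the required size, and so one of them belongs to a safe sample. Condition \eqref{eq:admissible} holds because $\deg_U(v)<|P_v|\leq2D\cdot2^{j_v}$ by \eqref{eq:scale}.
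\end{proof}

\begin{lemma}\label{lem:packing}
Let $\sigma$ be a configuration on a set $S\subseteq V$ all of whose samples are safe. Then every packing of $\sigma$ has at most $2\gamma|S|$ stars.
\end{lemma}
\begin{proof}
We first observe that a configuration of safe samples whose nodes lie in a ball $B(z)$ is not bad. Indeed, it is disjoint from every member of $\calF_z$, so if it were bad, it could be added to $\calF_z$.

We now use induction on $|S|$. Let $\calM$ be a packing of $\sigma$. Pick any $z\in S$ and put $S_r:=\{u\in S:\dist_G(z,u)\leq r\}$. There is an $r\in\{0,2,\dots,2\ell\}$ with
\[
  |S_{r+2}|\leq2|S_r| ,
\]
since otherwise $|S_{2\ell+2}|>2^{\ell+1}>n$. Note that $S_{r+2}\subseteq B(z)$.

Any two nodes of a star are at distance at most $2$. Hence the stars of $\calM$ that have a node in $S_r$ have all their nodes in $S_{r+2}$. They form a packing of the restriction of $\sigma$ to $S_{r+2}$. This restriction is not bad, so there are fewer than $\gamma|S_{r+2}|\leq2\gamma|S_r|$ such stars.

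If $S_r=S$, there are no other stars. Otherwise, the other stars form a packing of the restriction of $\sigma$ to $S\setminus S_r$. This set is smaller than $S$ because $z\in S_r$. By induction, there are at most $2\gamma|S\setminus S_r|$ of them. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:survive}
We have $|W'|\geq|W|/2$ and $|W''|\geq|W'|/2$.
\end{lemma}
\begin{proof}
We may assume that $U\neq\emptyset$. Let $\sigma$ be the configuration chosen in Step S1, and let $\calM$ be an inclusion-maximal packing of $\sigma$. Let $Y$ be the set of all leaves of stars in $\calM$. By Lemma~\ref{lem:packing} and $|W|\geq D|U|/2$,
\[
  |Y|\leq2\gamma K|U|=\frac{D|U|}{8}\leq\frac{|W|}{4}.
\]

Every candidate $(v,c)\in W$ has fewer than $K$ arcs to candidates outside $Y$. To see this, suppose that it has such arcs to $(u,c)$ for all $u$ in a set $A$ of size $K$. Then $c\in L_v$, and every $u\in A$ is a neighbor of $v$ with $j_u\geq j_v$ and $c\in Q_u\subseteq\Gamma_u$. So $(v,c,A)$ is a star of $\sigma$ with no leaf in $Y$, which contradicts the maximality of $\calM$.

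Consequently, at most $K|W|$ arcs end in $W\setminus Y$. At most $|W|/4$ candidates of $W\setminus Y$ can thus have more than $4K$ incoming arcs. Step S2 deletes only these candidates and candidates in $Y$. Hence $|W'|\geq|W|/2$.

Next, we count the edges of the conflict graph inside $W'$. An edge between candidates of different nodes gives an arc into at least one of its endpoints. There are therefore at most $4K|W'|=192D|W'|$ such edges. Every node has at most $4D$ candidates, so at most $2D|W'|$ edges join candidates of the same node. The degrees inside $W'$ thus sum to at most $388D|W'|$, and at most half of them exceed $776D$.
\end{proof}

\restateSparsify*
\begin{proof}
We have already bounded the number of rounds, and the algorithm is well defined by Lemma~\ref{lem:exists}. The conflict graph of the output sets is the subgraph induced by $W''$. By Step S3, its maximum degree is at most $776D$. By Lemma~\ref{lem:survive}, it has at least $|W|/4\geq D|U|/8$ candidates. The analysis holds for every configuration of safe samples, so it does not matter how $U$ and the sets $P_v$ were obtained.
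\end{proof}

\section{The Coloring Algorithm}\label{sec:coloring}

\paragraph{Algorithm Description.}
The nodes run the preprocessing of Theorem~\ref{thm:sparsify} once, with the input lists. Starting with all nodes uncolored, they then perform two stages. After every iteration of either stage, the newly colored nodes announce their colors, and the others update their palettes.
\begin{enumerate}
\item Repeat the following $2^{15}\ell$ times. Let $U$ be the set of uncolored nodes with $|P_v|>D$. Apply Theorem~\ref{thm:sparsify} to $U$ and the current palettes. Apply Lemma~\ref{lem:rounding} with $d=776D$ to the resulting conflict graph. For every candidate $(v,c)$ in the independent set, give $v$ the color $c$.
\item Repeat the following $8\ell$ times. Let $U$ be the set of all uncolored nodes, and let $Q_v$ consist of the first $\deg_U(v)+1$ colors of $P_v$. Apply Lemma~\ref{lem:rounding} with $d=2D$ to the conflict graph of these sets, and color nodes in the same way.
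\end{enumerate}

\paragraph{Algorithm Analysis.}
We show that the first stage eliminates all large palettes, and that the second stage colors the nodes that remain.

\restateMain*
\begin{proof}
As explained in Section~\ref{sec:conflict}, the partial coloring stays proper, and every palette stays larger than the number of uncolored neighbors. In particular, the hypothesis of Theorem~\ref{thm:sparsify} holds in every iteration of the first stage. By that theorem and Lemma~\ref{lem:rounding}, such an iteration colors at least
\[
  \frac14\cdot\frac{D|U|}{8}\cdot\frac1{1+776D}\geq2^{-15}|U|
\]
nodes of $U$. Palettes only shrink, so no node ever enters $U$. After $2^{15}\ell$ iterations, we have $|U|\leq ne^{-\ell}<1$. Every node that is still uncolored thus has $|P_v|\leq D$, and hence fewer than $D$ uncolored neighbors.

In the second stage, a candidate $(v,c)$ is adjacent to $\deg_U(v)$ other candidates of $v$ and to at most one candidate of each uncolored neighbor. Its degree is therefore at most $2\deg_U(v)<2D$. By Lemma~\ref{lem:rounding}, an iteration colors at least
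\[
  \frac14\sum_{v\in U}\frac{\deg_U(v)+1}{2\deg_U(v)+1}\geq\frac{|U|}{8}
\]
nodes. After $8\ell$ iterations, at most $ne^{-\ell}<1$ nodes are uncolored.

The preprocessing takes $O(\log n)$ rounds. There are $O(\log n)$ iterations, and each takes
\[
  O\big(\log^2D+\log^*(n2^n)\big)=O\big((\log\log n)^2\big)
\]
rounds. This gives the claimed bound. For $(\Delta+1)$-coloring, use the lists $L_v=[\deg(v)+1]$.
\end{proof}

For the randomized bound, we use the following consequence of the main theorem of Chang, Li, and Pettie. See also~\cite{GHMN26} for a recent treatment of the underlying shattering arguments.

\begin{lemma}[\cite{CLP20}]\label{lem:clp}
There is a constant $b$ with the following property. Suppose that $(\mathit{degree}+1)$-list coloring can be solved deterministically in $t$ rounds on graphs with at most $\log^bn$ nodes and $O(\log n)$-bit identifiers. Then $n$-node graphs with lists of size $\Delta+1$ can be colored, with high probability, in $O(t+\log\log n)$ rounds of the \LOCAL model.
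\end{lemma}

\restateRandomized*
\begin{proof}
Choose $N=\poly\log n$ such that $N\geq\max\{8,\log^bn\}$ and all identifiers belong to $[2^N]$. Our proof of Theorem~\ref{thm:main} allows this range of identifiers. We can thus run the algorithm with $N$ in place of $n$. This gives
\[
  t=O\big(\log N\cdot(\log\log N)^2\big)=O\big(\log\log n\cdot(\log\log\log n)^2\big)
\]
in Lemma~\ref{lem:clp}.
\end{proof}

\section{Conclusions}

We have shown that $(\mathit{degree}+1)$-list coloring has deterministic \LOCAL complexity $O(\log n\cdot(\log\log n)^2)$. The factor $(\log\log n)^2$ comes entirely from Lemma~\ref{lem:rounding}, which we apply only to graphs of degree $O(\log n)$. A faster algorithm for that lemma would directly improve both of our bounds. We do not prove that they are close to optimal, as the lower bounds of~\cite{BBD+26} are about quadratically smaller. By the observation of Fuchs and Kuhn~\cite{FK25}, however, improving Theorem~\ref{thm:main} by a factor $\omega((\log\log n)^3)$ would give a $\Delta^{o(1)}\cdot\log^*n$-round algorithm for general graphs.

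Two limitations of the method suggest further questions. First, the table is not explicit, and the preprocessing collects entire balls. We do not know whether a similar bound is possible with polynomial local computation or in the \CONGEST model. Second, rejecting samples prevents neighbors from making the same choice too often. It does not force any node to make a rare choice, which is what a derandomization of Luby's MIS algorithm needs. Our argument therefore leaves open whether an MIS can be computed deterministically in $\tilde O(\log n)$ rounds.

\end{document}
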